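\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\A{\mathcal A}

\begin{document}

\title{The global minima of barely overparameterized neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a smooth neural net with $n$ parameters is trained on $d$ data points, its locus $M$ of zero loss is, for almost all labels, either empty or a manifold of dimension $n-d$. We show that for deep nets the empty case disappears almost as soon as $n$ exceeds $d$. Consider a fully connected net with $p$ inputs, $N$ hidden nodes arranged in two or more layers of width at least $8$, and any smooth activation function that is not a polynomial. If $d\le n-13N-p$, then for generic inputs $M$ is nonempty for every choice of real labels. We prove a corresponding bound for arbitrary distinct inputs, and show that a correction of order $N$ cannot be avoided. We also determine, up to an additive constant, the number of hidden nodes needed to fit $d$ points: it is $2\sqrt d$. For one hidden layer and activations such as $\tanh$, we show that $d\le n-2N$ suffices for generic inputs.
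\end{abstract}
\maketitle

\section{Introduction}

Training a neural net to zero loss means solving $d$ equations, one for each data point, in $n$ unknown parameters. Cooper \cite{cooper} showed that the solution set $M$ generically has the dimension this count suggests: it is a smooth $n-d$ dimensional submanifold of $\R^n$, unless it is empty. In the same paper, emptiness is ruled out for feedforward nets with a rectified smooth activation function whose last hidden layer has at least $d$ nodes.

One would like to replace this width condition by the condition $n>d$ that defines overparameterization. However, the equations are real and nonlinear, and even a Jacobian of full rank provides only an open set of labels that can be fit. In this paper we prove that for deep nets the parameter count is nevertheless correct to leading order. Suppose a fully connected net has $p$ inputs, $N$ hidden nodes in $T\geq2$ layers of widths $h_1,\dots,h_T\ge 8$, and a smooth non-polynomial activation function. Our main result, Theorem \ref{main}, says that for generic inputs, $M$ is nonempty for all labels whenever
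$$d\le n-13N-p.$$
It also treats arbitrary distinct inputs. There the condition is $d\le n_1-13N$, where $n_1$ is the number of parameters the net would have if $p$ were $1$. This second statement becomes false if $13$ is replaced by any number less than $1$.

In Section \ref{general}, we recall the geometry of $M$ for a general architecture and give a criterion for $M$ to be nonempty. It takes the place of the argument used in \cite{bubeck,MT,madden}, which passes from a full rank Jacobian to arbitrary labels by doubling the last hidden layer, and so gives up a factor of two.

In Section \ref{fit}, we construct nets that fit the data. The closest earlier result is due to Madden \cite{madden}. For activations that are analytic and non-polynomial near a point, and for generic inputs, he fits about $h_{T-1}h_T/2$ points, and he poses the problem of using all the layers to obtain an optimal condition on the number of parameters. Yun, Sra, and Jadbabaie \cite{YSJ} treat piecewise linear activations. With hard-tanh they fit about $h_{t-1}h_t$ points for each pair in a family of disjoint pairs of adjacent layers, and with ReLU a quarter as many. Constantinescu and Popescu \cite{CP} extend Cooper's theorem to further activations, keeping width $d$. To compare, take ten hidden layers of width $1000$, so that $n_1=9{,}012{,}001$. Then \cite{cooper} fits $1000$ points, \cite{madden} fits about $500{,}000$ generic points, and our construction fits any $8{,}892{,}324$ distinct points.

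Section \ref{fit} also treats nets with one hidden layer of width $h$, by a separate topological argument. Here Madden and Thrampoulidis \cite{MT} fit $ph/2$ generic points. We fit $ph+1$ for analytic activations with an odd symmetry, such as $\tanh$ and the sigmoid. For general analytic non-polynomial activations we fit $q(h-O(\log h))$, where $q>p/2$ is the largest power of two not exceeding $p$.

In Section \ref{feedforward}, we deduce the main theorem and show in what sense it is sharp. As a corollary, the least number of hidden nodes that can fit every data set of size $d$ lies between $2\sqrt d-4$ and $\lceil 2\sqrt d\,\rceil$. For generic inputs, \cite{madden} had placed this number between about $\sqrt{2d}$ and $2\sqrt{2d}$.

\subsection{Assumptions}
The data set consists of distinct inputs $x_1,\dots,x_d\in\R^p$ and a label vector $y\in\R^d$. Smooth means $C^\infty$. The activation function $\sigma:\R\to\R$ is smooth and is not a polynomial. This class contains the rectified smooth functions of \cite{cooper}, as well as $\tanh$, the sigmoid, softplus, and GELU. Convergence of maps always means uniform convergence on compact sets of the maps and their first derivatives.

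\section{The locus of global minima - general case}\label{general}

\subsection{Regular points of $M$}
Let $f_\theta:\R^p\to\R$ be a net of any architecture, depending smoothly on $\theta\in\R^n$. Put
$$F(\theta)=(f_\theta(x_1),\dots,f_\theta(x_d)),\qquad L(\theta)=|F(\theta)-y|^2,$$
and $M=L^{-1}(0)=F^{-1}(y)$. We call $\theta$ \emph{regular} if $DF(\theta)$ has rank $d$. The following is a restatement of the results of \cite[Section 2]{cooper}.

\begin{proposition}[Cooper]\label{sard}
Near a regular point $\theta\in M$, the set $M$ is a smooth submanifold of dimension $n-d$, and the Hessian of $L$ at $\theta$ has $d$ positive eigenvalues and $n-d$ zero eigenvalues. For almost every $y$, all points of $M$ are regular.
\end{proposition}

\begin{proof}
The first assertion follows from the implicit function theorem and the fact that on $M$ the Hessian equals $2\,DF^{\top}DF$. The second is Sard's theorem.
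\end{proof}

\subsection{A criterion for $M$ to be nonempty}
We will simplify $F$ by letting the parameters run off to infinity.

\begin{definition}
A smooth map $G:\R^k\to\R^d$ is a \emph{degeneration} of $F$ if there are smooth maps $\theta_\nu:\R^k\to\R^n$ such that $F\circ\theta_\nu$ converges to $G$.
\end{definition}

By a diagonal argument, a smooth limit of degenerations is again a degeneration.

\begin{lemma}\label{criterion}
If some surjective affine map is a degeneration of $F$, then for every $y\in\R^d$ the set $M$ contains a regular point.
\end{lemma}

\begin{proof}
Call the affine map $G$, and choose an affine map $\iota:\R^d\to\R^k$ with $G(\iota(v))=y+v$. For large $\nu$, the map $E=F\circ\theta_\nu\circ\iota-y$ satisfies $|E(v)-v|\le\frac12$ and $\|DE(v)-I\|\le\frac12$ on the closed unit ball. Then $v\mapsto v-E(v)$ is a contraction of the ball. At its fixed point $v$ we have $E(v)=0$, and $DE(v)$ is invertible. So $\theta_\nu(\iota(v))$ lies in $M$, and it is regular by the chain rule.
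\end{proof}

\section{Feedforward neural nets can fit almost $n$ points}\label{fit}

From now on the net is fully connected, with hidden layers of widths $h_1,\dots,h_T$. Writing $h_0=p$ and $h_{T+1}=1$, this means that
$$f_\theta=A_{T+1}\circ\sigma\circ A_T\circ\cdots\circ\sigma\circ A_1,$$
where $A_t:\R^{h_{t-1}}\to\R^{h_t}$ is affine, $\sigma$ acts on each coordinate, and $\theta$ lists the coefficients of the $A_t$. There are $N=h_1+\cdots+h_T$ hidden nodes, and the number of parameters is
\begin{equation}\label{count}
n=n_1+(p-1)h_1,\qquad\text{where}\quad n_1=\sum_{t=2}^Th_{t-1}h_t+h_1+h_T+N+1.
\end{equation}

\subsection{Polynomial layers}
We first replace the layers by polynomial maps.

\begin{definition}
A smooth map $\Psi:\R^a\to\R^b$ \emph{fits in width $h$} if it is a limit of maps $A\circ\sigma\circ B$, with $B:\R^a\to\R^h$ and $A:\R^h\to\R^b$ affine.
\end{definition}

Such a map also fits in any larger width. If $\Psi$ and $\Psi'$ fit in widths $h$ and $h'$, then $\Psi\times\Psi'$ fits in width $h+h'$.

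\begin{lemma}\label{ideal}
Suppose that $\Psi_t$ fits in width $h_t$ for $1\le t\le T$, and let
$$g_u=C_{T+1}(u)\circ\Psi_T\circ C_T(u)\circ\cdots\circ\Psi_1\circ C_1(u):\R^p\to\R,$$
where the $C_t(u)$ are affine maps depending smoothly on $u\in\R^k$. Then $u\mapsto(g_u(x_1),\dots,g_u(x_d))$ is a degeneration of $F$.
\end{lemma}

\begin{proof}
Replace each $\Psi_t$ by its $\nu$th approximant and merge adjacent affine maps. The result is a net $f_{\theta_\nu(u)}$ with $\theta_\nu$ smooth. By the chain rule, our notion of convergence is preserved under composition.
\end{proof}

We will use $\sigma$ only near one point $\beta$. Write $\sigma_r=\sigma^{(r)}(\beta)/r!$. When $\sigma_r\ne0$, put
$$\gamma_{r,j}=\frac{(r-j+1)\,\sigma_{r-j+1}}{\sigma_r}\quad(1\le j\le r),\qquad \gamma_{r,j}=0\quad(j>r).$$
Let $H=\max(2,h_1,\dots,h_T)$.

\begin{lemma}\label{beta}
The point $\beta$ can be chosen so that $\sigma_1,\dots,\sigma_H$ are nonzero and, whenever $3\le K\le H$ and $2\le j\le K$, the numbers $\gamma_{K-2,j}$, $\gamma_{K-1,j}$, $\gamma_{K,j}$ are not all equal.
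\end{lemma}

\begin{proof}
Regard the $\sigma_r$ as functions of $\beta$, so that $\sigma_r'=(r+1)\sigma_{r+1}$. Since $\sigma$ is not a polynomial, $\sigma_H$ has no zero on some open interval. By Rolle's theorem $\sigma_1,\dots,\sigma_{H-1}$ have finitely many zeros there, and we pass to a subinterval $J$ containing none of them.

If $j\ge K-1$, then $\gamma_{K-2,j}=0\ne\gamma_{K,j}$ on $J$. For each of the finitely many other pairs $(K,j)$, the set where the three numbers agree is closed in $J$. It is enough to show that this set has no interior.

Suppose that on some open interval the three functions have a common value $g$, which is then nowhere zero. With $r=K-2$ and $k=r-j+1$, we have $1\le k<r$ and
\begin{equation}\label{three}
(k+a)\,\sigma_{k+a}=g\,\sigma_{r+a}\qquad(a=0,1,2).
\end{equation}
For $a=0,1$, differentiate \eqref{three} and apply the case $a+1$ to the left side. This gives
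$$(k+a)\,g\,\sigma_{r+a+1}=g'\sigma_{r+a}+(r+a+1)\,g\,\sigma_{r+a+1},$$
that is, $g'\sigma_{r+a}=-jg\,\sigma_{r+a+1}$. Hence $\sigma_{r+1}/\sigma_r$ and $\sigma_{r+2}/\sigma_{r+1}$ are the same nowhere zero function $\kappa$, and
$$\kappa'=(\sigma_{r+1}/\sigma_r)'=(r+2)\kappa^2-(r+1)\kappa^2=\kappa^2.$$

We claim that $(l+1)\sigma_{l+1}=l\kappa\sigma_l$ for all $l\ge k$. For $l=k$ this follows from the cases $a=0,1$ of \eqref{three}. If it holds for $l$, then differentiating gives
$$(l+1)(l+2)\sigma_{l+2}=l\kappa^2\sigma_l+l(l+1)\kappa\sigma_{l+1}=(l+1)^2\kappa\sigma_{l+1},$$
so it holds for $l+1$. Taking $l=r$, we get $(r+1)\kappa\sigma_r=r\kappa\sigma_r$, a contradiction.
\end{proof}

Fix such a $\beta$. For $1\le r\le H$, let $\psi_r(z)$ be the coefficient of $\tau^r$ in the Taylor series of $\sigma(\beta+z_1\tau+z_2\tau^2+\cdots)$, divided by $\sigma_r$. Explicitly,
\begin{equation}\label{psi}
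\psi_r(z)=\sum_{k=1}^r\frac{\sigma_k}{\sigma_r}\sum_{\substack{j_1+\cdots+j_k=r\\ j_1,\dots,j_k\ge1}}z_{j_1}\cdots z_{j_k}.
\end{equation}
In particular $\psi_1=z_1$, and
\begin{equation}\label{linear}
\psi_r(z)=z_1^r+\sum_{j=2}^r\gamma_{r,j}\,z_1^{r-j}z_j+(\text{terms of degree at least 2 in }z_2,\dots,z_r).
\end{equation}
Write $\psi^K=(\psi_1,\dots,\psi_K):\R^K\to\R^K$.

The next lemma uses the classical method of extracting monomials from $\sigma$ by finite differences \cite{pinkus}. We let the nodes collide along a curve rather than a line, as one does in the study of border rank \cite{LT}. In this way $K$ nodes retain $K$ independent inputs and $K$ independent outputs.

\begin{lemma}\label{layers}
For $K\le H$, the map $\psi^K$ fits in width $K$. The map $\Pi(a,e_1,e_2,e_3,e_4)=a+e_1e_2-e_3e_4$ fits in width $5$.
\end{lemma}

\begin{proof}
Let $g(\tau,z)=\sigma(\beta+z_1\tau+\cdots+z_K\tau^K)$. For $1\le r\le K$ and $\epsilon\ne0$,
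$$\epsilon^{-r}\sum_{l=0}^r(-1)^{r-l}\binom rl g(l\epsilon,z)=\int_{[0,1]^r}(\partial_\tau^rg)\big(\epsilon(t_1+\cdots+t_r),z\big)\,dt.$$
The right side is smooth in $(\epsilon,z)$ and equals $r!\,\sigma_r\psi_r(z)$ at $\epsilon=0$. Since $g(0,z)$ is constant, the left side is an affine function of $g(\epsilon,z),\dots,g(K\epsilon,z)$. Each of these is $\sigma$ applied to an affine function of $z$. This proves the first assertion.

For the second, write $e_1e_2-e_3e_4=\sum_{k=1}^4c_k\ell_k^2$ with $c_k=\pm1$ and linear forms $\ell_k$, and put $\Lambda=(\sigma_1/\sigma_2)\sum c_k\ell_k$. By Taylor's theorem,
\begin{align*}
\frac1{\sigma_2\epsilon^2}\sum_{k=1}^4c_k\big(\sigma(\beta+\epsilon\ell_k)-\sigma_0\big)&=\frac\Lambda\epsilon+\sum_{k=1}^4c_k\ell_k^2+\epsilon E_1,\\
\frac1{\sigma_1\epsilon^3}\big(\sigma(\beta+\epsilon^3a-\epsilon^2\Lambda)-\sigma_0\big)&=a-\frac\Lambda\epsilon+\epsilon E_2,
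\end{align*}
where $E_1$ and $E_2$ are smooth in all variables, including at $\epsilon=0$. The sum of the left sides uses five nodes and converges to $\Pi$.
\end{proof}

We need two algebraic properties of these maps. The first says that two layers, of widths $m$ and $K$, produce every monic polynomial of degree $mK$. It is analogous to the two-level scheme for evaluating polynomials of Paterson and Stockmeyer \cite{PS}.

\begin{lemma}\label{monic}
Let $m\ge1$ and $1\le K\le H$. Every monic $Q\in\R[s]$ of degree $mK$ can be written as $Q=\psi_K(P_1,\dots,P_K)$, where the $P_j\in\R[s]$ have degree at most $m$ and their coefficients are polynomials in the coefficients of $Q$.
\end{lemma}

\begin{proof}
Take $P_1$ monic of degree $m$ and $P_2,\dots,P_K$ of degree less than $m$. For $0\le a<m$, call the coefficient of $s^a$ in $P_j$ by the name $c_e$, where $e=m(K-j)+a$. This labels the free coefficients as $c_0,\dots,c_{mK-1}$. By \eqref{psi},
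$$\psi_K(P_1,\dots,P_K)=s^{mK}+\sum_{e<mK}q_e(c)\,s^e$$
for certain polynomials $q_e$. The derivative of the left side with respect to $c_e$ is $s^a(\partial_j\psi_K)(P_1,\dots,P_K)$. Again by \eqref{psi}, $\partial_j\psi_K$ is $\gamma_{K,j}z_1^{K-j}$ plus monomials with fewer than $K-j$ factors. So this derivative has degree $e$ in $s$, with leading coefficient $\gamma_{K,j}$. It follows that
$$q_e(c)=\gamma_{K,j}\,c_e+(\text{a polynomial in }c_{e+1},\dots,c_{mK-1}).$$
Since $\gamma_{K,j}\ne0$, we can solve for $c_{mK-1},\dots,c_0$ in turn.
\end{proof}

The second property concerns the quadratic polynomial
$$R_K(v)=v_K(1+v_{K-2})-v_{K-1}(v_1+v_{K-1}),$$
which vanishes on the moment curve $\psi^K(s,0,\dots,0)=(s,s^2,\dots,s^K)$. This single equation detects all $K-1$ ways of leaving the curve by varying $z_2,\dots,z_K$.

\begin{lemma}\label{relation}
For $3\le K\le H$ there are linearly independent polynomials $b_{K,2},\dots,b_{K,K}\in\R[s]$ such that
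$$R_K(\psi^K(z))=\sum_{j=2}^Kb_{K,j}(z_1)\,z_j+(\text{terms of degree at least 2 in }z_2,\dots,z_K).$$
\end{lemma}

\begin{proof}
Substituting \eqref{linear} into $R_K$ gives the formula, with
$$b_{K,j}(s)=(\gamma_{K,j}-\gamma_{K-1,j})\,s^{K-j}+(\gamma_{K,j}-2\gamma_{K-1,j}+\gamma_{K-2,j})\,s^{2K-2-j}.$$
By Lemma \ref{beta}, none of these polynomials is zero. For $2\le j\le K-1$ the exponents $K-j$ lie in $[1,K-2]$ and the exponents $2K-2-j$ lie in $[K-1,2K-4]$. So $b_{K,2},\dots,b_{K,K-1}$ involve disjoint sets of nonconstant monomials. Finally, $b_{K,K}$ has the nonzero constant term $\gamma_{K,K}$.
\end{proof}

\subsection{Deep nets}
Let $\A$ be a finite dimensional affine space of polynomials on $\R^p$. We say that the net \emph{generates} $\A$ if, for every choice of inputs, the evaluation map $\A\to\R^d$, $g\mapsto(g(x_1),\dots,g(x_d))$, is a degeneration of $F$. Put
$$D=\sum_{t=2}^T(h_{t-1}-6)(h_t-6).$$

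\begin{proposition}\label{generate}
\begin{enumerate}
\item[(a)] If $p=1$, then for each $1\le t\le T$ the net generates an affine space of dimension $h_{t-1}h_t$.
\item[(b)] If $T\ge2$ and $h_1,\dots,h_T\ge8$, then the net generates an affine space of dimension at least $D+(p-1)(h_1-1)$.
\end{enumerate}
\end{proposition}

Here is the idea behind part (b).

\medskip
{\bf Heuristic:} To use every weight matrix, a layer must do two jobs with the same nodes. It must record its own incoming weights, and it must supply a known set of features to the next layer. We give the two jobs different scales. To order zero in a small parameter $\eta$, the output of each layer lies on a moment curve, and this supplies the features. The incoming weights move the output off the curve by an amount of order $\eta$. Five nodes of the next layer measure that displacement with $R_K$, divide it by $\eta$, and add it to a running total. (Carrying a running total in a few reserved nodes is a standard device; see \cite{YSJ,KL}.)
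\medskip

\begin{proof}[Proof of Proposition \ref{generate}]
(a) Let $m=h_{t-1}$ and $K=h_t$, and call the input $s$. The identity map $\psi^1$ fits in width $1$, and we use it in all layers before $t-1$ and after $t$. If $t\ge2$, layer $t-1$ computes $\psi^m(s,0,\dots,0)=(s,\dots,s^m)$. If $t=1$, then $m=1$ and the input is already this vector. The polynomials $P_j(s)$ of Lemma \ref{monic} are affine functions of it, so layer $t$ can compute $Q(s)$ by applying $\psi^K$. By Lemma \ref{ideal}, the net generates the space of monic polynomials of degree $mK$.

(b) Put $K_0=p$, $K_1=h_1$, and $K_t=h_t-5$ for $2\le t\le T$. Thus $K_t\ge3$ for $t\ge1$. By Lemma \ref{layers}, the maps $\Psi_1=\psi^{K_1}$ and $\Psi_t=\psi^{K_t}\times\Pi$ for $t\ge2$ fit in the given widths. Layer $t$ will output a vector $v^t\in\R^{K_t}$ and, if $t\ge2$, a number $a_t$. We let $v^0\in\R^p$ be the input and set $a_1=0$.

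The parameter $u$ consists of real numbers
$$u_{t,j,k}\qquad(1\le t\le T-1,\quad 2\le j\le K_t,\quad 1\le k\le K_{t-1}-1),$$
together with a monic polynomial $Q$ of degree $K_{T-1}K_T$. Fix $\eta\ne0$. For $1\le t\le T-1$ define
\begin{align*}
\delta_{t,j}&=\sum_{k=1}^{K_{t-1}-1}u_{t,j,k}\,v^{t-1}_k,\\
v^t&=\psi^{K_t}\big(v^{t-1}_{K_{t-1}},\ \eta\delta_{t,2},\ \dots,\ \eta\delta_{t,K_t}\big),\\
a_{t+1}&=a_t+\eta^{-1}R_{K_t}(v^t).
\end{align*}
The last expression is $\Pi$ applied to five affine functions of $(v^t,a_t)$, so it can be computed in layer $t+1$. For the final layer, take the polynomials $P_j$ that Lemma \ref{monic} assigns to $Q$, with $m=K_{T-1}$ and $K=K_T$. Let $\hat P_j$ be the affine function with $\hat P_j(s,s^2,\dots,s^m)=P_j(s)$, and put
$$v^T=\psi^{K_T}\big(\hat P_1(v^{T-1}),\dots,\hat P_{K_T}(v^{T-1})\big),\qquad g_{\eta,u}=v^T_{K_T}+a_T.$$
By Lemma \ref{ideal}, the map $u\mapsto(g_{\eta,u}(x_i))_i$ is a degeneration of $F$ for each $\eta\ne0$.

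Now let $\eta\to0$. Each $v^t$ is a polynomial in $(\eta,u,v^0)$. By Lemma \ref{relation}, so is $\eta^{-1}R_{K_t}(v^t)$ for $t\le T-1$, and hence so is $g_{\eta,u}$. Therefore $u\mapsto(g_{0,u}(x_i))_i$ is a limit of degenerations, and is a degeneration.

To compute $g_{0,u}$, let $s_1=v^0_p$ be the last input coordinate and let $s_{t+1}=s_t^{K_t}$. At $\eta=0$, induction gives $v^t=(s_t,s_t^2,\dots,s_t^{K_t})$ for $1\le t\le T-1$. Write $\mu_{1,k}=v^0_k$, and $\mu_{t,k}=s_{t-1}^k$ for $t\ge2$. Lemmas \ref{monic} and \ref{relation} give
\begin{equation}\label{limit}
g_{0,u}=Q(s_{T-1})+\sum_{t=1}^{T-1}\ \sum_{k=1}^{K_{t-1}-1}\mu_{t,k}\sum_{j=2}^{K_t}u_{t,j,k}\,b_{K_t,j}(s_t).
\end{equation}
This is an affine function of $u$, and it remains to check that it is injective.

Since $\mu_{1,1},\dots,\mu_{1,p-1},s_1$ are the coordinates of $\R^p$, the sum of $\R[s_1]$ and the spaces $\mu_{1,k}\R[s_1]$ is direct. For $t\ge2$, sorting exponents modulo $K_{t-1}$ gives
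$$\R[s_{t-1}]=\R[s_t]\oplus\bigoplus_{k=1}^{K_{t-1}-1}\mu_{t,k}\,\R[s_t].$$
Applying this for $t=2,\dots,T-1$ shows that the sum
$$\R[s_{T-1}]+\sum_{t=1}^{T-1}\sum_{k=1}^{K_{t-1}-1}\mu_{t,k}\,\R[s_t]$$
is direct. So $g_{0,u}$ determines $Q$ and each innermost sum in \eqref{limit}. By the linear independence in Lemma \ref{relation}, it determines $u$. The net thus generates an affine space of dimension
$$(p-1)(h_1-1)+\sum_{t=2}^{T-1}(K_{t-1}-1)(K_t-1)+K_{T-1}K_T,$$
which is at least $(p-1)(h_1-1)+D$.
\end{proof}

\subsection{Shallow nets}
With one hidden layer there is no later layer in which to compute $R_K$, and we use topology instead. In this subsection $\beta$ need not be the point chosen in Lemma \ref{beta}. Let $\alpha(h)$ be the number of ones in the binary expansion of $h$.

\begin{proposition}\label{shallow}
Let $T=1$ and $h=h_1$. Suppose that $\sigma$ is real analytic and not a polynomial on an interval $(\beta-c,\beta+c)$, and that one of the following holds.
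\begin{enumerate}
\item[(a)] The function $\phi(t)=\sigma(\beta+t)-\sigma(\beta)$ is odd on $(-c,c)$, and $d\le ph+1$.
\item[(b)] $d\le q(h-\alpha(h))+\alpha(h)+1$, where $q$ is the largest power of two with $q\le p$.
\end{enumerate}
Then $F$ is surjective for all $(x_1,\dots,x_d)$ in an open subset of $(\R^p)^d$ of full measure.
\end{proposition}

We need the following dimension count, a variant of an argument of Sontag \cite{sontag}.

\begin{lemma}\label{witness}
Let $S$ be a compact smooth manifold of dimension less than $d$, let $U\subset\R^p$ be an open ball, and let $G:S\times U\to\R$ be smooth. Suppose each $G(u,\cdot)$ is real analytic and not identically zero. Then the set of $(x_1,\dots,x_d)\in U^d$ such that some $G(u,\cdot)$ vanishes at every $x_i$ is closed in $U^d$ and has measure zero.
\end{lemma}

\begin{proof}
The set is closed because $S$ is compact. Each $G(u,\cdot)$ vanishes to finite order at each of its zeros. So if $G(u,x)=0$, there is a multi-index $I$ with
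\begin{equation}\label{order}
\partial_x^IG(u,x)=0,\qquad\nabla_x\partial_x^IG(u,x)\ne0.
\end{equation}
Fix $I_1,\dots,I_d$, and consider the points $(u,x_1,\dots,x_d)$ such that each $(u,x_i)$ satisfies \eqref{order} with $I=I_i$. The $d$ equations have independent differentials, so these points form a manifold of dimension $\dim S+pd-d<pd$. Its projection to $U^d$ has measure zero. There are only countably many choices of $I_1,\dots,I_d$.
\end{proof}

For part (b) we also need two published results. Let $C_k(\R^q)$ be the manifold of $k$-element subsets of $\R^q$. Let $\xi_k$ be the vector bundle over it whose fiber at a subset is the space of real functions on that subset.
\begin{itemize}
\item (Chisholm \cite[Lemma 3]{chisholm}.) If $q$ and $k$ are powers of two, then the dual Stiefel--Whitney class $\overline w_{(q-1)(k-1)}(\xi_k)$ is nonzero.
\item (Thom \cite{thom}.) Every mod 2 homology class of a smooth manifold is the image of the fundamental class of a closed smooth manifold under a smooth map.
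\end{itemize}
The use of dual classes of $\xi_k$ as an obstruction comes from the work of Cohen and Handel on $k$-regular maps \cite{CH}.

\begin{proof}[Proof of Proposition \ref{shallow}]
We may assume that $d$ equals the stated bound, since forgetting some inputs sends an open set of full measure to an open set of full measure. It is also enough to treat inputs in the ball $U=\{|x|<\rho\}$, for each $\rho>0$. The label vector $0$ is always attained, so let $y\ne0$. We will use the following observation. If $\sum_ja_j\sigma(\beta+w_j\cdot x)$ is constant near $x=0$, then, since infinitely many $\sigma_k$ are nonzero,
\begin{equation}\label{powers}
\sum_ja_j(w_j\cdot x)^k=0\quad\text{on $\R^p$, for infinitely many $k$.}
\end{equation}

(a) Let $S$ be the sphere of radius $c/\rho$ in the space $\R^d$ of tuples $u=(a_0,w_1,\dots,w_h)$, with $a_0\in\R$ and $w_j\in\R^p$. Put
$$G(u,x)=a_0+\sum_{j=1}^h2^j\phi(w_j\cdot x).$$
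Each $G(u,\cdot)$ is computed by the net and is analytic on $U$. Suppose that it vanishes identically. Setting $x=0$ gives $a_0=0$, so some $w_j$ is nonzero. Choose $x\in\R^p$ with $\max_j|w_j\cdot x|=1$. The exponents in \eqref{powers} may be taken odd, and letting them tend to infinity shows that a nonempty signed sum of distinct powers of two is zero. This is impossible.

By Lemma \ref{witness}, for inputs in an open subset of $U^d$ of full measure, the odd map $E(u)=(G(u,x_i))_i$ has no zero on $S$. By the Borsuk--Ulam theorem, its projection to $y^\perp\cong\R^{d-1}$ has a zero $u$. Then $E(u)$ is a nonzero multiple of $y$, and rescaling the output layer gives $y$.

(b) Write $h=k_1+\cdots+k_\alpha$ as a sum of $\alpha=\alpha(h)$ powers of two. By the results of Chisholm and Thom, for each $l$ there is a closed manifold $B_l$ of dimension $(q-1)(k_l-1)$ and a smooth map $B_l\to C_{k_l}(\R^q)$ such that the pullback of $\overline w_{\dim B_l}(\xi_{k_l})$ is nonzero on $[B_l]$. Let $B=\prod B_l$, which has dimension $e=(q-1)(h-\alpha)$. Let $\xi$ be the direct sum of a trivial line bundle and the pullbacks of the $\xi_{k_l}$ to $B$. It has rank $h+1$, and $\overline w_e(\xi)\ne0$ by the Whitney product formula. Note that $d=e+h+1$.

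Choose $\alpha$ disjoint open balls of $\R^q\subset\R^p$, consisting of vectors of length less than $c/\rho$ with positive first coordinate. Identify the $l$th copy of $\R^q$ with the $l$th ball by a diffeomorphism. A point $u$ of the total space of $\xi$ now determines a set of $h$ distinct vectors $w_j$, a number $a_j$ attached to each, and one more number $a_0$. It therefore determines a function computed by the net,
$$G(u,x)=a_0+\sum_{j=1}^ha_j\,\sigma(\beta+w_j\cdot x).$$
This is smooth in $(u,x)$, linear on the fibers of $\xi$, and analytic in $x\in U$. Suppose $G(u,\cdot)$ vanishes on $U$. Choose $x$ so that the $w_j\cdot x$ are distinct and positive, and let $k\to\infty$ in \eqref{powers}. This gives $a_1=\cdots=a_h=0$, and then $a_0=0$.

So Lemma \ref{witness} applies to the sphere bundle of $\xi$, which has dimension $d-1$. For inputs in an open subset of $U^d$ of full measure, $u\mapsto(G(u,x_i))_i$ is then injective on each fiber. If $y$ were not attained, it would lie in the image of no fiber, and $\xi\oplus\R$ would embed in the trivial bundle $B\times\R^d$. The complementary bundle would have rank $d-h-2=e-1$ and total Stiefel--Whitney class $\overline w(\xi)$. This is absurd if $e=0$, and contradicts $\overline w_e(\xi)\ne0$ if $e>0$.
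\end{proof}

\section{The locus of global minima - feedforward case}\label{feedforward}

\subsection{Nonemptiness of $M$}
We keep the notation of Section \ref{fit}. If $T\ge2$, then \eqref{count} gives
$$n_1-D=13N-5(h_1+h_T)+1-36(T-1)\le13N.$$
Consequently
\begin{equation}\label{deficit}
D\ge n_1-13N,\qquad D+(p-1)(h_1-1)\ge n-13N-p.
\end{equation}

\begin{theorem}\label{main}
Consider a fully connected net with a smooth non-polynomial activation function, and distinct inputs $x_1,\dots,x_d\in\R^p$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $d\le\max(h_1,\ h_1h_2,\ h_2h_3,\ \dots,\ h_{T-1}h_T)$.
\item[(b)] $T\ge2$, every hidden layer has width at least $8$, and $d\le D$. In particular, $d\le n_1-13N$ is enough.
\item[(c)] $T\ge2$, every hidden layer has width at least $8$, the inputs avoid a certain proper algebraic subset of $(\R^p)^d$, and $d\le D+(p-1)(h_1-1)$. In particular, $d\le n-13N-p$ is enough.
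\end{enumerate}
Then for every $y\in\R^d$, the global minimum of $L$ is $0$ and is attained at a regular point. For almost every $y$, the locus $M$ of global minima is a nonempty smooth submanifold of $\R^n$ of dimension $n-d$, and at each of its points the Hessian of $L$ has $d$ positive and $n-d$ zero eigenvalues.
\end{theorem}

\begin{remark}
Case (a) already contains \cite[Theorem 4.1]{cooper}, since the maximum is at least $h_T$. Note also that $M$ has a smooth piece of dimension $n-d$ for every label vector, with no perturbation of the labels.
\end{remark}

\begin{proof}
By Proposition \ref{sard} and Lemma \ref{criterion}, it suffices to find a surjective affine degeneration of $F$. The simplified conditions in (b) and (c) follow from \eqref{deficit}.

In case (c), Proposition \ref{generate} shows that the net generates an affine space $g_0+W$, where $W$ is a vector space of polynomials of dimension at least $d$. Choose linearly independent $g_1,\dots,g_d\in W$. The vectors $(g_1(x),\dots,g_d(x))$ span $\R^d$ as $x$ varies, so $\det(g_j(x_i))$ is a nonzero polynomial in the inputs. Off its zero set, evaluation maps $g_0+W$ onto $\R^d$.

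In cases (a) and (b), consider the net with the same hidden layers and a single input. By Proposition \ref{generate}, it generates a space $g_0+W$ with $W\subset\R[s]$ and $\dim W\ge d$. Choose monic $g_1,\dots,g_d\in W$ of distinct degrees $e_1,\dots,e_d$. Choose also an affine function $\ell:\R^p\to\R$ such that the numbers $t_i=\ell(x_i)$ are distinct and positive. As $\lambda\to\infty$,
$$\lambda^{-(e_1+\cdots+e_d)}\det\big(g_j(\lambda t_i)\big)\longrightarrow\det\big(t_i^{e_j}\big).$$
The limit is nonzero, because by Descartes' rule of signs a nonzero polynomial with at most $d$ monomials has fewer than $d$ positive roots. So for large $\lambda$, the map $F_1$ associated with the one-input net and the inputs $\lambda t_i$ has a surjective affine degeneration. Precomposing the first layer with $\lambda\ell$ defines a linear map $\iota:\R^{n_1}\to\R^n$ with $F_1=F\circ\iota$. Hence every degeneration of $F_1$ is a degeneration of $F$.
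\end{proof}

For one hidden layer, Propositions \ref{sard} and \ref{shallow} give the following. Here $n=(p+2)N+1$, so the bound in Proposition \ref{shallow}(a) reads $d\le n-2N$.

\begin{theorem}\label{mainshallow}
Under the hypotheses of Proposition \ref{shallow}, and for inputs in an open set of full measure, $M$ is nonempty for every $y$, and is a smooth submanifold of dimension $n-d$ for almost every $y$.
\end{theorem}

\subsection{Sharpness of the bounds}
The matching upper bounds are parameter counts.

\begin{proposition}\label{upper}
Suppose that $M$ is nonempty for a set of label vectors of positive measure. Then $d\le n$, and if the inputs lie on a line, then $d\le n_1$. If $\sigma=\exp$, these bounds improve to $d\le n-N$ and $d\le n_1-N$.
\end{proposition}

\begin{proof}
The image of a smooth map $\R^k\to\R^d$ has measure zero if $k<d$, which gives $d\le n$. The restriction of $f_\theta$ to a line is computed by the one-input net, which has $n_1$ parameters. If $\sigma=\exp$, the bias of each hidden node can be absorbed into its outgoing weights. So the image of $F$ is unchanged when these $N$ biases are set to zero.
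\end{proof}

Thus for $T\ge2$ and widths at least $8$, the largest $d$ for which the net fits every data set with distinct inputs lies between $n_1-13N$ and $n_1$. For generic inputs it lies between $n-13N-p$ and $n$. In both cases the ratio of the two bounds tends to $1$ as the smallest hidden width grows, uniformly in $p$, $T$, and $\sigma$.

\begin{corollary}\label{nodes}
Let $N(d)$ be the least number of hidden nodes in a fully connected net with activation $\sigma$ that fits every data set with $d$ distinct inputs in $\R^p$. Then
$$2\sqrt d-4\le N(d)\le\lceil2\sqrt d\,\rceil.$$
\end{corollary}

\begin{proof}
Divide $N=\lceil2\sqrt d\,\rceil$ nodes as evenly as possible between two layers. Then $h_1h_2=\lfloor N^2/4\rfloor\ge d$, and Theorem \ref{main}(a) applies.

Conversely, $\sum_{t\ge2}h_{t-1}h_t$ is at most the total width of the odd hidden layers times that of the even ones, and so is at most $N^2/4$. By \eqref{count}, $n_1\le N^2/4+2N+1$ if $T\ge2$, and $n_1=3N+1$ if $T=1$. In either case, Proposition \ref{upper} gives $d\le n_1\le(N/2+2)^2$.
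\end{proof}

\begin{remark}
For labels in $\R^\ell$ and $T=2$, split the second layer into $\ell$ groups, and apply Lemma \ref{monic} in each group with its own polynomial $Q$. The proof of Theorem \ref{main}(a) then shows that $d\le h_1\lfloor h_2/\ell\rfloor$ suffices. On the other hand, a net of any depth with $\ell$ outputs has at most $N^2/4+(p+\ell+1)N+\ell$ parameters, and it needs at least $\ell d$. So the least number of hidden nodes is $2\sqrt{\ell d}+O(p+\ell)$, for generic as well as arbitrary distinct inputs. For fixed $p$ and $\ell$, this closes the factor of two left open in \cite{madden}.
\end{remark}

\begin{remark}
In Lemma \ref{layers}, the arguments of $\sigma$ converge to $\beta$ uniformly on compact sets. Giving unused nodes the constant argument $\beta$, we can therefore arrange that the minimum found in Theorem \ref{main} evaluates $\sigma$ only near $\beta$. Hence the existence of a regular point of $M$ requires only that $\sigma$ be smooth and non-polynomial on some interval. This covers the activation functions considered in \cite{madden}.
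\end{remark}

\section{Discussion}
The picture of the global minima drawn in \cite{cooper}, a nonempty manifold of codimension $d$ along which the Hessian has rank $d$, holds for deep nets throughout nearly all of the overparameterized range. Earlier constructions that we know of either reach a constant fraction of the parameter count, or reach all of it only for special depths and activations. Besides those mentioned in the introduction, Huang \cite{huang} treats sigmoid nets with two hidden layers, and Yamasaki announced a bound of roughly a quarter of the weights for deep sigmoid nets; see the account in \cite[Section 3]{YSJ}. Rank properties of $\tanh$ nets are the subject of recent work of Grohs and Tr\"odler \cite{GT}. When the labels come from a finite set and the inputs are separated, far fewer than $d$ parameters can suffice \cite{park,vardi}. Proposition \ref{upper} shows that this cannot happen for real labels.

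Our results concern existence. The weights we construct can be very large, and we make no claim that gradient descent finds them. Since Lemma \ref{beta} needs many nonzero derivatives, the method does not apply to ReLU.

Two questions remain open here. For deep nets, we have not determined the best constant in place of $13$, or whether the term $p$ in Theorem \ref{main}(c) is needed. For one hidden layer and an activation without odd symmetry, we reach $(1-o(1))ph$ points only when $p$ is close to the power of two below it. The restriction comes from Chisholm's theorem, whose extension to other dimensions is a delicate matter \cite{BCCLZ}.

\end{document}
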